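\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\bv}[1]{\boldsymbol{#1}}
\newcommand{\Th}{\bv{\Theta}}
\newcommand{\one}{\bv{1}}

\begin{document}

\title{A One-Slot Drift Proof of Stability and Capacity for Queueing Networks with Decaying Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Neely's performance theorem for the
drift-plus-penalty algorithm in discrete time queueing networks. The
assumptions are the original ones: affine cost and constraints, bounded second
moments, bounded expected cost, a Slater condition, and decaying memory. The
original argument measures Lyapunov drift over frames of many slots. We add
one linear term to the Lyapunov function, after which the one-slot calculation
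for i.i.d.\ systems applies and no frames are needed. A single inequality
yields the backlog bound, the cost bound, and four forms of stability. One
error term of the original bounds disappears, and we correct a constant that
fails for sufficiently negative costs. Under these assumptions we also recover
the fact that the four forms of stability define the same capacity region.
\end{abstract}

\section{Introduction}

This paper revisits the main theorem of Neely
\cite[Theorem~7]{neely-capacity}. The theorem concerns a network whose
arrivals and channels may be correlated in time, but whose conditional
averages over a long enough window are close to their stationary values. Under
moment bounds and a Slater condition, it says that the drift-plus-penalty
algorithm with parameter $V$ meets given affine time average constraints,
keeps average backlog $O(V)$, and approaches the optimal affine cost as
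$V\to\infty$. This is the achievability half of the description of the
\emph{network capacity region}.

For i.i.d.\ systems the standard proof takes a few lines
\cite{now}\cite{neely-book}. The one-slot drift of the squared backlog is
controlled by $\Th(t)\cdot\bv{h}^*(t)$, where $\Th(t)$ is the backlog vector
and $\bv{h}^*(t)$ is the net input under a comparison policy, and these two
factors are independent. With memory they are not. The remedy in
\cite{neely-capacity} is to bound the drift over a frame of $T$ slots
(Lemma~3 and Appendix~G there), to estimate the error from freezing the
backlog at the start of the frame under both policies (Lemma~4 and
Appendix~F), and to sum over all frames and frame offsets. A separate argument
(Appendix~B) leads from strong stability to mean rate stability. The later
treatments of non-i.i.d.\ systems in \cite[Section~4.9]{neely-book} and
\cite{huang-neely} also rest on multi-slot drift. The second of these assumes
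Markov dynamics with bounded increments and uses frames of random length.

We keep the one-slot proof and change the Lyapunov function to
\[ \tfrac12|\Th(t)|^2+\Th(t)\cdot\bv{W}(t), \]
where $\bv{W}(t)$ is a finite weighted sum of present and future values of
$\bv{h}^*$. The weights are chosen so that
$\bv{h}^*(t)+\bv{W}(t+1)-\bv{W}(t)$ is exactly the average of $\bv{h}^*$ over
the next $T$ slots. That average is what the decaying memory assumption
controls. The vector $\bv{W}(t)$ appears only in the analysis, so its
dependence on the future is harmless.

For example, take one queue with arrivals $2,0,2,0,\ldots$ and service rate
$1+\eta$, where $0<\eta<1$. The net input $h^*(t)=(-1)^t-\eta$ is positive on
every second slot. With $W(t)=h^*(t)/2$, however, we have
$h^*(t)+W(t+1)-W(t)=-\eta$ on every slot.

The resulting calculation, Lemma~\ref{lem:drift}, replaces both frame lemmas
and the summation over frames. It also bounds $\E{|\Th(t)|^2}$, so that mean
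rate stability is immediate. The performance theorem follows from this lemma
and a short sampling argument, Lemma~\ref{lem:sample}. No result of
\cite{neely-capacity} is assumed. The two appendices are complements and are
not used in the proof.

The ingredients have earlier sources. Adding a linear correction to absorb
correlated noise is Kushner's perturbed Lyapunov function method, applied to
the stability of wireless scheduling by Buche and Kushner
\cite{buche-kushner}. Corrections based on Poisson's equation are also used
for Markov-modulated queues; see \cite{transform}. Our triangular weights are
those used by Wu and Woodroofe \cite{wu-woodroofe} to solve Poisson's equation
approximately. The sampling argument and the mixing of two comparison policies
are taken from \cite{neely-capacity}. That a quadratic drift bound gives mean
rate stability, and rate stability when second moments are bounded, is shown
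in \cite[Theorem~3]{neely-prob1}. Our contribution is to observe that the
triangular correction, applied to sample paths, matches the decaying memory
property exactly and proves the whole theorem with no Markov structure or
mixing rate.

\section{Forms of Stability}

Time is slotted, with $t\in\{0,1,2,\ldots\}$. We write $|\cdot|$ for the
Euclidean norm, $\|\bv{X}\|=\E{|\bv{X}|^2}^{1/2}$ for the $L^2$ norm, and
$\one$ for the vector of ones. Vector inequalities hold entrywise.

\begin{defn}
A non-negative process $Q(t)$ is:
\begin{itemize}
\item \emph{rate stable} if $Q(t)/t\to0$ with probability 1;
\item \emph{mean rate stable} if $\E{Q(t)}/t\to0$;
\item \emph{steady state stable} if
\[ \lim_{q\to\infty}\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\Pr[Q(t)>q]=0; \]
\item \emph{strongly stable} if
\[ \limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\E{Q(t)}<\infty. \]
\end{itemize}
\end{defn}

By Markov's inequality, a strongly stable process is steady state stable.

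\section{Network Scheduling}

We use the model of \cite{neely-capacity}. On slot $t$ the controller sees a
network state $\omega(t)$ and picks an action
$\alpha(t)\in\mathcal{A}_{\omega(t)}$. Fixed functions of the pair
$(\alpha(t),\omega(t))$ determine an attribute vector
$\bv{x}(t)\in\mathbb{R}^M$ and, for each queue $k\in\{1,\ldots,K\}$, an
offered service $b_k(t)\ge0$ and an offered input $y_k(t)\ge0$. Queue $k$ also
receives exogenous arrivals $a_k(t)\ge0$. The backlogs are non-negative and
obey
\begin{align}
Q_k(t+1)&=Q_k(t)-\tilde b_k(t)+\tilde y_k(t)+a_k(t),\label{eq:q1}\\
Q_k(t+1)&\le\max[Q_k(t)-b_k(t),0]+y_k(t)+a_k(t),\label{eq:q2}
\end{align}
where $\tilde b_k(t)\in[0,b_k(t)]$ and $\tilde y_k(t)\in[0,y_k(t)]$ are the
amounts actually transferred.

\subsection{Network Assumptions}

The states and arrivals are not affected by the control. Each $\omega(t)$ has
the same distribution $\pi$, and
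\[ \overline a_k(n)=\frac1n\sum_{t=0}^{n-1}\E{a_k(t)}\to\lambda_k
\quad\text{as } n\to\infty. \]
States and actions lie in standard Borel spaces, and all model data are
measurable, so that conditional distributions exist.

A policy \emph{respects backlog} if $\tilde b_k(t)=b_k(t)$ and
$\tilde y_k(t)=y_k(t)$ for all $k$ and $t$. It is part of the model in
\cite{neely-capacity} that any policy can be replaced by one that respects
backlog, with no loss in stability, constraints, or cost.

\subsection{The Optimization Problem}

Let $f,g_1,\ldots,g_L$ be affine functions on $\mathbb{R}^M$, as in
\cite[Theorem~7]{neely-capacity}, and put
$\overline{\bv{x}}(n)=\frac1n\sum_{t=0}^{n-1}\E{\bv{x}(t)}$. The \emph{cost}
of a policy is $\limsup_n f(\overline{\bv{x}}(n))$. A policy is
\emph{feasible} if every $Q_k(t)$ is mean rate stable and
\begin{equation}\label{eq:constraints}
\limsup_{n\to\infty}g_l(\overline{\bv{x}}(n))\le0,\qquad l=1,\ldots,L.
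\end{equation}
Let $f^{opt}$ be the infimum of the cost over feasible policies that respect
backlog.

Define the penalty $p(t)=f(\bv{x}(t))$ and the \emph{net input}
$\bv{h}(t)\in\mathbb{R}^{K+L}$ with entries
\[ h_k(t)=a_k(t)+y_k(t)-b_k(t),\qquad h_{K+l}(t)=g_l(\bv{x}(t)). \]

An \emph{$\omega$-only policy} $\alpha^*$ draws its action on each slot from a
fixed conditional distribution given $\omega(t)$, using fresh randomness.
Starred quantities are those it produces from the same states and arrivals.
Its \emph{mean cost} $\overline p^*=\E{p^*(t)}$ does not depend on $t$, and
neither does its \emph{mean net input} $\bv{\mu}^*$, with entries
\[ \mu_k^*=\lambda_k+\E{y_k^*(t)-b_k^*(t)},\qquad
\mu_{K+l}^*=\E{g_l(\bv{x}^*(t))}. \]
Choosing between two $\omega$-only policies by a coin toss on each slot gives
another one. Hence the attainable pairs $(\bv{\mu}^*,\overline p^*)$ form a
convex set.

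\begin{lem}\label{lem:sample}
Suppose a policy respects backlog, has finite cost $F$, satisfies
\eqref{eq:constraints}, and has $\liminf_n\frac1n\sum_k\E{Q_k(n)}=0$. Then for
every $\epsilon>0$ some $\omega$-only policy has $\bv{\mu}^*\le\epsilon\one$
and $\overline p^*\le F+\epsilon$.
\end{lem}

\begin{IEEEproof}
Let $U$ be uniform on $\{0,\ldots,n-1\}$ and independent of the system. Since
$\omega(U)$ has distribution $\pi$, the conditional distribution of
$\alpha(U)$ given $\omega(U)$ defines an $\omega$-only policy under which
$(\alpha^*(t),\omega(t))$ is distributed as $(\alpha(U),\omega(U))$. Therefore
$\overline p^*=f(\overline{\bv{x}}(n))$ and
$\mu^*_{K+l}=g_l(\overline{\bv{x}}(n))$. Summing \eqref{eq:q1} over $t<n$
gives
\[ \mu_k^*\le\lambda_k-\overline a_k(n)+\E{Q_k(n)}/n. \]
Now take $n$ large along a sequence that attains the $\liminf$.
\end{IEEEproof}

\section{The Capacity Region}

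Let $\Lambda$ be the set of rate vectors $\bv{\lambda}\ge\bv{0}$ such that,
for every $\epsilon>0$, some $\omega$-only policy has
$\bv{\mu}^*\le\epsilon\one$. We first analyze the drift-plus-penalty
algorithm, and then identify $\Lambda$ as the capacity region.

Each constraint in \eqref{eq:constraints} receives a \emph{virtual queue},
with $Z_l(0)=0$ and
\begin{equation}\label{eq:z}
Z_l(t+1)=\max[Z_l(t)+g_l(\bv{x}(t)),0].
\end{equation}
Write $\Th(t)=(\bv{Q}(t),\bv{Z}(t))$ and $\Delta\Th(t)=\Th(t+1)-\Th(t)$.

\subsection{The Decaying Memory Property}\label{sec:memory}

Let $H(t)$ be the history of the system before slot $t$. It includes the
initial backlogs and the past states, arrivals, and actions, and it determines
$\Th(t)$. For an $\omega$-only policy and an integer $T\ge1$, put
\[ \overline{\bv{h}}_T(t)=\frac1T\sum_{j=0}^{T-1}\bv{h}^*(t+j). \]
The system has \emph{decaying memory} if for every $\omega$-only policy and
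every $\delta>0$ there is a $T$ such that, for all $t$ and all histories,
\begin{equation}\label{eq:memory}
\E{\overline{\bv{h}}_T(t)\mid H(t)}\le\bv{\mu}^*+\delta\one.
\end{equation}
The definition in \cite{neely-capacity} also imposes such an inequality on the
penalty. We do not need it.

\subsection{Boundedness Assumptions}\label{sec:bounded}

Define $m(t)\ge0$ by
\[ m(t)^2=\sum_{k=1}^K\big[b_k(t)^2+(a_k(t)+y_k(t))^2\big]
+\sum_{l=1}^L g_l(\bv{x}(t))^2. \]
We assume that $\|\Th(0)\|<\infty$, and that there are finite constants $B$,
$f_{min}$, $f_{max}$ such that, on every slot and under every policy,
\begin{equation}\label{eq:bounded}
\E{m(t)^2}\le2B,\qquad f_{min}\le\E{p(t)}\le f_{max}.
\end{equation}
These are the assumptions of \cite{neely-capacity}, and the worst case second
moment constant called $B$ there is a valid choice here. By \eqref{eq:q1},
both $Q_k(t+1)-Q_k(t)$ and $h_k(t)$ lie in $[-b_k(t),a_k(t)+y_k(t)]$. Together
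with \eqref{eq:z}, this gives
\begin{equation}\label{eq:increments}
|\Delta\Th(t)|\le m(t),\qquad|\bv{h}(t)|\le m(t).
\end{equation}
In particular $\|\Th(t)\|\le\|\Th(0)\|+t\sqrt{2B}$, so all expectations below
are finite.

\subsection{The Drift-Plus-Penalty Algorithm}

Fix $V\ge0$ and $C\ge0$. A \emph{$C$-approximation} chooses on each slot an
action that brings $Vp(t)+\Th(t)\cdot\bv{h}(t)$ within $C$ of its infimum over
$\mathcal{A}_{\omega(t)}$. The arrivals $a_k(t)$ contribute the same amount
for every action, so they need not be observed. For any $\omega$-only policy
it follows that
\begin{equation}\label{eq:greedy}
Vp(t)+\Th(t)\cdot\bv{h}(t)\le C+Vp^*(t)+\Th(t)\cdot\bv{h}^*(t).
\end{equation}

\subsection{Lyapunov Drift}

\begin{lem}\label{lem:drift}
Suppose the boundedness assumptions hold and a $C$-approximation is used. Let
an $\omega$-only policy, an integer $T\ge1$, and a number $\eta\ge0$ satisfy
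$\E{\overline{\bv{h}}_T(t)\mid H(t)}\le-\eta\one$ for all $t$. Then there is a
finite constant $A$ such that for all $n\ge1$:
\begin{multline}\label{eq:master}
\tfrac14\|\Th(n)\|^2+\sum_{t=0}^{n-1}\E{Vp(t)+\eta\one\cdot\Th(t)}\\
\le A+n(C+TB+V\overline p^*).
\end{multline}
\end{lem}

\begin{IEEEproof}
Define
\begin{align*}
\bv{W}(t)&=\sum_{j=0}^{T-1}\frac{T-1-j}{T}\,\bv{h}^*(t+j),\\
\Phi(t)&=\tfrac12|\Th(t)|^2+\Th(t)\cdot\bv{W}(t).
\end{align*}
The weights fall from $1-1/T$ to $0$ in steps of $1/T$, so
$\bv{W}(t+1)-\bv{W}(t)=\overline{\bv{h}}_T(t)-\bv{h}^*(t)$. Hence
\begin{multline}\label{eq:linear}
\Th(t+1)\cdot\bv{W}(t+1)-\Th(t)\cdot\bv{W}(t)\\
=\Th(t)\cdot[\overline{\bv{h}}_T(t)-\bv{h}^*(t)]+\Delta\Th(t)\cdot\bv{W}(t+1).
\end{multline}
For $Q,b,u\ge0$ we have $(\max[Q-b,0]+u)^2\le(Q-b)^2+2Qu+u^2$. Squaring
\eqref{eq:q2} and \eqref{eq:z} thus gives the usual one-slot bound
\begin{equation}\label{eq:square}
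\tfrac12|\Th(t+1)|^2-\tfrac12|\Th(t)|^2\le\tfrac12m(t)^2+\Th(t)\cdot\bv{h}(t).
\end{equation}
Add \eqref{eq:greedy}, \eqref{eq:linear}, and \eqref{eq:square}. The terms
$\Th(t)\cdot\bv{h}(t)$ and $\Th(t)\cdot\bv{h}^*(t)$ cancel, leaving
\begin{multline}\label{eq:path}
\Phi(t+1)-\Phi(t)+Vp(t)\le C+Vp^*(t)+\tfrac12m(t)^2\\
+\Th(t)\cdot\overline{\bv{h}}_T(t)+\Delta\Th(t)\cdot\bv{W}(t+1).
\end{multline}

We now take expectations. Since $\Th(t)\ge\bv{0}$ is determined by $H(t)$,
\[ \E{\Th(t)\cdot\overline{\bv{h}}_T(t)}\le-\eta\,\E{\one\cdot\Th(t)}. \]
The weights in $\bv{W}(t)$ sum to $(T-1)/2$, so \eqref{eq:bounded} and
\eqref{eq:increments} give $\|\bv{W}(t)\|\le\frac{T-1}{2}\sqrt{2B}$ and
$\|\Delta\Th(t)\|\le\sqrt{2B}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cross}
\E{\Delta\Th(t)\cdot\bv{W}(t+1)}\le(T-1)B.
\end{equation}
Therefore
\begin{multline*}
\E{\Phi(t+1)-\Phi(t)}+\E{Vp(t)+\eta\one\cdot\Th(t)}\\
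\le C+TB+V\overline p^*.
\end{multline*}
Sum over $t<n$ and use $\Phi(n)\ge\frac14|\Th(n)|^2-|\bv{W}(n)|^2$, which is
the inequality $|\frac12\Th(n)+\bv{W}(n)|^2\ge0$. This proves
\eqref{eq:master} with $A=\E{\Phi(0)}+B(T-1)^2/2$.
\end{IEEEproof}

\subsection{Algorithm Performance}

The Slater condition of \cite{neely-capacity} reads as follows.

\emph{Assumption A1:} For some $d_{max}>0$, there is an $\omega$-only policy
with $\bv{\mu}^*\le-(d_{max}/2)\one$.

When $L=0$ this holds at every interior point of $\Lambda$, that is, whenever
$\bv{\lambda}+d_{max}\one\in\Lambda$. To see this, take $\epsilon=d_{max}/2$
in the definition of $\Lambda$.

\begin{thm}\label{thm:main}
Let $f$ and the $g_l$ be affine. Assume A1, the decaying memory property of
Section~\ref{sec:memory}, and the boundedness assumptions of
Section~\ref{sec:bounded}. Use a $C$-approximation with a fixed $V\ge0$.

(a) Every actual and virtual queue is stable in all four senses, and the
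constraints \eqref{eq:constraints} hold. For an integer $T\ge1$ that does not
depend on $V$,
\begin{multline}\label{eq:backlog}
\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}
\E{\sum_{k=1}^KQ_k(t)+\sum_{l=1}^LZ_l(t)}\\
\le\frac{C+TB+V(f_{max}-f_{min})}{d_{max}/4}.
\end{multline}

(b) For each $\epsilon\in(0,d_{max}/4]$ there is an integer $T_\epsilon\ge1$,
not depending on $V$, such that for $V>0$,
\begin{equation}\label{eq:cost}
\limsup_{n\to\infty}f(\overline{\bv{x}}(n))
\le f^{opt}+c_1\epsilon+\frac{C+T_\epsilon B}{V},
\end{equation}
where $c_1=1+4(f_{max}-f^{opt})/d_{max}$.
\end{thm}

The integers $T$ and $T_\epsilon$ are chosen just as in
\cite[Theorem~7]{neely-capacity}. The numerators there contain further terms
$(T-1)D$ and $(T_\epsilon-1)D$, with $D\ge0$ a second moment constant, which
do not arise here. That theorem also has $c_0=1+4f_{max}/d_{max}$ in place of
$c_1$. If $f^{opt}\ge0$ then $c_1\le c_0$. More generally, whenever $c_0>0$,
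the original bound follows by using \eqref{eq:cost} with
$\epsilon\min[1,c_0/c_1]$ in place of $\epsilon$. If $c_0\le0$, which requires
$f_{max}\le-d_{max}/4$, the bound as printed in \cite{neely-capacity} can fail
(see Appendix~A), while \eqref{eq:cost} remains valid.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
(a) Take the policy in A1, and let $T$ be given by \eqref{eq:memory} with
$\delta=d_{max}/4$. Lemma~\ref{lem:drift} applies with $\eta=d_{max}/4$, and
by \eqref{eq:bounded} it yields
\begin{multline*}
\tfrac14\|\Th(n)\|^2+\frac{d_{max}}4\sum_{t=0}^{n-1}\E{\one\cdot\Th(t)}\\
\le A+n[C+TB+V(f_{max}-f_{min})].
\end{multline*}
The second term on the left gives \eqref{eq:backlog}, and so strong and steady
state stability. The first gives $\|\Th(n)\|=O(\sqrt n)$, and so mean rate
stability. By \eqref{eq:z}, $g_l(\overline{\bv{x}}(n))\le\E{Z_l(n)}/n\to0$,
which proves \eqref{eq:constraints}.

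For rate stability, put $\xi(t)=m(t)(|\Th(t)|+|\Th(t+1)|)$. By
\eqref{eq:increments}, $|\Th(n)|^2\le|\Th(0)|^2+\sum_{t<n}\xi(t)$. By
Cauchy--Schwarz, $\E{\xi(t)}=O(\sqrt t)$, so $\sum_{t\ge1}\xi(t)/t^2$ is
finite with probability 1. Kronecker's lemma then gives $|\Th(n)|^2/n^2\to0$
with probability 1.

(b) The problem is feasible by part (a), so $f^{opt}\in[f_{min},f_{max}]$.
Apply Lemma~\ref{lem:sample}, with tolerance $\epsilon/2$, to a feasible
policy that respects backlog and has cost at most $f^{opt}+\epsilon/2$. We
obtain an $\omega$-only policy with mean net input at most $\epsilon\one$ and
mean cost at most $f^{opt}+\epsilon$. Mix it with the policy in A1, giving the
latter probability $\theta=4\epsilon/d_{max}\le1$. The mixture satisfies
\begin{align*}
\bv{\mu}^*&\le(\epsilon-\theta d_{max}/2)\one=-\epsilon\one,\\
\overline p^*&\le(1-\theta)(f^{opt}+\epsilon)+\theta f_{max}
\le f^{opt}+c_1\epsilon.
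\end{align*}
Let $T_\epsilon$ be given by \eqref{eq:memory} for the mixture, with
$\delta=\epsilon$. Then Lemma~\ref{lem:drift} applies with $\eta=0$. Divide
\eqref{eq:master} by $Vn$ and let $n\to\infty$ to obtain \eqref{eq:cost}.
\end{IEEEproof}

\subsection{Capacity Under the Four Definitions}

\begin{thm}\label{thm:capacity}
Let $f$ and the $g_l$ be affine, and let the boundedness assumptions hold.

(a) If some policy satisfies \eqref{eq:constraints} and makes each $Q_k(t)$
stable in at least one of the four senses, then $\bv{\lambda}\in\Lambda$.

(b) If A1 holds for at least one rate vector, then $\Lambda$ is the closure of
the set of rate vectors for which A1 holds.
\end{thm}

With decaying memory, Theorem~\ref{thm:main} supports every rate vector
satisfying A1 in all four senses at once. Thus, if there is such a vector, the
closure of the set of supportable rates is $\Lambda$ under each of the four
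definitions.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:capacity}]
(a) We may assume the policy respects backlog. For $t\ge1$ we have
$\|Q_k(t)/t\|\le c$, where $c=\|\Th(0)\|+\sqrt{2B}$. For any $\gamma>0$,
Cauchy--Schwarz gives
\[ \E{Q_k(t)}/t\le\gamma+c\Pr[Q_k(t)>\gamma t]^{1/2}. \]
Under rate or mean rate stability this probability tends to $0$. Under steady
state or strong stability its time average tends to $0$, because $\gamma t$
eventually exceeds any fixed $q$. In every case the time average of its square
root tends to $0$, by Jensen's inequality. Since $\gamma$ is arbitrary, the
time average of $\sum_k\E{Q_k(t)}/t$ tends to $0$. This sequence therefore has
$\liminf$ zero, and Lemma~\ref{lem:sample} shows $\bv{\lambda}\in\Lambda$.

(b) By its definition, $\Lambda$ is closed and contains every rate vector
satisfying A1. Let $\bv{\lambda}^0$ satisfy A1 with constant $d$, and fix
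$\bv{\lambda}\in\Lambda$ and $\theta\in(0,1]$. Choose an $\omega$-only policy
whose mean net input at $\bv{\lambda}$ is at most $(\theta d/4)\one$. Mix it
with the A1 policy for $\bv{\lambda}^0$, giving the latter probability
$\theta$. At the rate vector $(1-\theta)\bv{\lambda}+\theta\bv{\lambda}^0$ the
mixture has mean net input at most $-(\theta d/4)\one$, so A1 holds there. Now
let $\theta\to0$.
\end{IEEEproof}

\section*{Appendix A --- A Counter-Example When $c_0\le0$}

If $c_0\le0$, the cost bound printed in \cite{neely-capacity} would put the
cost within $O(1/V)$ of $f^{opt}$. Here we show that this can fail.

Take one initially empty queue with $L=0$, a constant network state, $y(t)=0$,
and deterministic arrivals
\[ a(t)=1+\sum_{j\ge1}2^{-j}\cos(\nu_jt),\qquad\nu_j=8^{-j}. \]
The action is a service rate $b\in[0,2]$, the attribute is $x=b^2$, and
$f(x)=x-\beta$. Window averages of $a(t)$ tend to $1$ uniformly in the
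starting slot, so decaying memory holds. A1 holds with $d_{max}=2$, and
$f_{max}=4-\beta$. Thus $c_0=9-2\beta$ can be given any value. For $\gamma>0$
the policy $b(t)=\min[Q(t),1+\gamma]$ keeps the queue bounded, so
$f^{opt}\le1-\beta$.

Let $r=1/(2V)\le1$. By induction, exact minimization gives
$b(t)=rQ(t)\in[0,2]$ and $b(t+1)=(1-r)b(t)+ra(t)$. This linear recursion has
gain $G_j=r/|e^{i\nu_j}-1+r|\le1$ at frequency $\nu_j$, so the cost is
$1-\beta+\frac12\sum_j4^{-j}G_j^2$. For $V=8^j/2$ we have $r=\nu_j$ and
$G_j\ge1/2$. The cost then exceeds $f^{opt}$ by at least
$4^{-j}/8=2^j/(16V)$, which is not $O(1/V)$.

\section*{Appendix B --- Finite State Markov Chains}

For Markov dynamics, Huang and Neely \cite{huang-neely} obtain an $O(1/V)$
cost gap by using renewal frames. Here we show that, for finite chains, it
follows from our proof by sharpening \eqref{eq:cross} alone.

Let $S(t)$ be a stationary irreducible finite state Markov chain, possibly
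periodic, with transition matrix $P$. Say that it \emph{drives} the system if
$(\omega(t),\bv{a}(t))$ is drawn on each slot from a distribution determined
by $S(t)$, and if, given $S(t)$, the chain and these draws from slot $t$
onward are independent of $H(t)$.

\begin{cor}
If such a chain drives the system in Theorem~\ref{thm:main}, there is a
constant $B'$, not depending on $V$, such that the cost is at most
$f^{opt}+(C+B')/V$ for all $V>0$.
\end{cor}

\begin{IEEEproof}
For an $\omega$-only policy put
$\bv{u}(s)=\E{\bv{h}^*(t)\mid S(t)=s}-\bv{\mu}^*$. This function has
stationary mean zero. By \eqref{eq:bounded} it is bounded uniformly over
policies, since each of the finitely many states has positive probability. The
matrix $I-P$ is invertible on mean zero functions. Hence
$\bv{u}=\bv{v}-P\bv{v}$ with $|\bv{v}(s)|\le\kappa$, where $\kappa$ does not
depend on the policy.

In the proof of Lemma~\ref{lem:drift}, subtract the constant
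$(T-1)\bv{\mu}^*/2$ from $\bv{W}(t)$. This preserves \eqref{eq:linear}, keeps
$A$ finite, and gives
\[ \bv{W}(t)=\frac1T\sum_{n=1}^{T-1}\sum_{j=0}^{n-1}
[\bv{h}^*(t+j)-\bv{\mu}^*]. \]
Given $H(t)$ and $S(t)$, the inner sum has mean $(\bv{v}-P^n\bv{v})(S(t))$.
Thus $|\E{\bv{W}(t)\mid H(t)}|\le2\kappa$ for every $T$. Because $H(t+1)$
determines $\Delta\Th(t)$, the right side of \eqref{eq:cross} can be replaced
by $2\kappa\sqrt{2B}$. So \eqref{eq:cost} holds with $B'=B+2\kappa\sqrt{2B}$
in place of $T_\epsilon B$. Now let $\epsilon\to0$.
\end{IEEEproof}

\end{document}
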